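# A Restarted Derivative-Free Method With Almost Linear Storage and Polynomial Cost in the Dimension for Smooth Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** derivative-free method | memory–query tradeoff | nonlinear monotone equations | preconditioning | restart strategy

## ABSTRACT

We study whether monotone equations in $\mathbb R^n$ can be solved to high accuracy without storing a matrix. The mapping is assumed to be monotone, with a Lipschitz Jacobian, on a known cube whose central part contains a solution. No error bound, nonsingularity or symmetry is required. Let $b$ be the logarithm of the sum of the dimension, the inverse relative accuracy and the scaled Lipschitz constant of the Jacobian. For every $\delta\in(0,1]$, we give a randomized method that uses $O_\delta(n^{1+\delta}b^{O(1)})$ bits of storage and $(n\,b^{\log b})^{O(1/\delta)}$ evaluations and bit operations. Evaluations are requested to $n^{o(1)}b^{O(1)}$ binary digits. Thus almost linear storage and polynomial time are attained together whenever $\log b=O(\sqrt{\log n})$, a range that includes all inverse quasi-polynomial accuracies for quasi-polynomially bounded data. The method encodes a dense preconditioner by Jacobians at a small number of points and rebuilds it at every restart. The result also covers convex minimization with a Lipschitz Hessian.

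**MSC2020 Classification:** 65H10, 65K05, 68Q25, 90C60

## 1 | Introduction

We consider the system
$$\mathfrak F(u)=0,\qquad u\in\mathbb R^n, \tag{1}$$
where $\mathfrak F$ is available only through its values and is monotone, that is, $\langle\mathfrak F(u)-\mathfrak F(v),u-v\rangle\ge0$.

Derivative-free projection methods, which go back to Solodov and Svaiter [2], are used for (1) because they store only a few vectors. Liu, Li, Shao and Zhang [1] combine a spectral conjugate gradient direction with inertia and restarts. They obtain a residual of order $k^{-1/4}$ under local Lipschitz continuity and leave faster convergence as an open direction. Linear rates for related methods rest on an error bound [3]. Anchored and higher-order methods [4, 5] improve the exponent, but their cost remains a power of $1/\varepsilon$. Cutting-plane methods [6] have cost polynomial in $n$ and $\log(1/\varepsilon)$, but they store $n^2$ numbers.

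Woodworth and Srebro [7] asked, for Lipschitz convex minimization, whether nearly linear storage is compatible with polynomially many queries when $\varepsilon$ is smaller than every power of $1/n$. Lower bounds for that problem appear in [8–10]. For feasibility problems with a separation oracle, the answer is negative. Blanchard [11] showed that, for fixed $\delta<1/4$ and $e^{-n^{o(1)}}\le\varepsilon\le n^{-\omega(1)}$, randomized methods with $n^{1+\delta}$ bits need a power of $1/\varepsilon$ queries; see also [12].

The closest upper bound that we know is the recursive cutting-plane method of Blanchard, Zhang and Jaillet [13]. It uses $O((n^2/p)\log(1/\varepsilon))$ bits and $(O((n/p)\log(1/\varepsilon)))^p$ queries, so storing $n^{1+\delta}$ numbers leads to the exponent $p=n^{1-\delta}$. Better bounds are known for linear systems [14] and for objectives with separated scales [15].

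Our contributions are as follows.

### 1.1 | Storage and Cost

For monotone mappings with a Lipschitz Jacobian (Assumption 1), Theorem 2 gives a randomized method with
$$O_\delta\big(n^{1+\delta}b^{O(1)}\big)\ \text{bits of storage}\qquad\text{and}\qquad (n\,b^{\log b})^{O(1/\delta)}\ \text{operations}.$$
Here $b$, defined in (2), is essentially the number of requested digits. For $\log b=O(\sqrt{\log n})$, the cost is polynomial in $n$ and the storage is almost linear.

### 1.2 | Preconditioner Construction

A stored point gives access to the $n^2$ entries of its Jacobian, as in Jacobian-free Newton methods [16]. An arbitrary point may say nothing about the behavior of $\mathfrak F$ at the current scale. We show that zeros of suitably randomized auxiliary equations do. Each round of our restart uses their Jacobians to replace a condition number $\kappa$ by $\kappa^{2/3}$.

### 1.3 | Theoretical Analysis

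The auxiliary equations are ill-conditioned in fewer directions than the original one, and are solved recursively. Building each new preconditioner on top of its parent would give a superpolynomial cost. Instead, we pass a whole sequence of coarse approximations to the recursive call, which corrects each of them. Each recursion level then adds only a constant number of rounds to the nesting depth.

Several tools are classical: Minty's parametrization [17], area estimates for monotone graphs [18], smoothing through the divergence theorem [19], two-point sampling [20], local volume maximization [21], and the conversion of formulas into determinants [22]. Geometric contraction of the logarithm of a condition number also underlies the Lewis weight iteration [23].

### 1.4 | Scope

The result is theoretical. Its exponents are very large, and it needs a Lipschitz Jacobian and high-precision evaluations. It does not settle the nonsmooth problem of [7].

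Section 2 describes the method, Section 3 proves its correctness, and Section 4 bounds its storage and cost. Section 5 gives applications, and Section 6 concludes.

## 2 | Motivation and Algorithmic Framework

Logarithms have base two, $n\ge2$, and constants in $O(\cdot)$ are absolute. We write $\|x\|_M^2=x^\top Mx$, and denote the symmetric and skew parts of a matrix by $\operatorname{sym}$ and $\operatorname{skew}$. An inequality "$P\preceq P'$ on $U$" compares quadratic forms on the subspace $U$.

**Assumption 1.** A point $u_0$ and positive numbers $\rho,L,L_1$ are known such that:

i. System (1) has a solution $u^*$ with $\|u^*-u_0\|\le\rho$.

ii. On $\Omega=\{u:\|u-u_0\|_\infty\le3\rho\}$, the mapping $\mathfrak F$ is monotone and differentiable, $\|\mathfrak F'\|\le L$, and $\mathfrak F'$ is $L_1$-Lipschitz.

We seek $u$ with $\|\mathfrak F(u)\|\le\varepsilon$. Put
$$b=\big\lceil\log\big(n+L\rho/\varepsilon+L_1\rho/L\big)\big\rceil,\qquad \mu=2^{-b-3}. \tag{2}$$
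We rescale so that $u_0=0$ and $\rho=L=1$. Given a dyadic point and a precision, the oracle returns the value of $\mathfrak F$ to that precision, with the same answer on repeated queries. Storage includes all working memory. Until Section 4 we use exact arithmetic and exact Jacobians.

**Extension to the whole space.** Fix odd piecewise polynomial functions $\chi\in C^3$ and $\varphi\in C^2$ as follows. The function $\chi$ is the identity on $[-2,2]$, is constant on $[3,\infty)$, and satisfies $|\chi|\le3$. The function $\varphi$ is nondecreasing, vanishes on $[-1,1]$, and has slope one outside $[-2,2]$. With $\lambda=4n\lceil\max|\chi''|\rceil$, define
$$F_i(x)=\chi'(x_i)\,\mathfrak F_i\big(\chi(x_1),\dots,\chi(x_n)\big)+\lambda\varphi(x_i)+\mu x_i .$$
Since $\|\mathfrak F\|\le4\sqrt n$ on $\Omega$, differentiation gives $\operatorname{sym}F'\succeq\mu I$ and $\|F'\|=O(n)$. The Jacobian $F'$ is $2^{O(b)}$-Lipschitz.

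The mapping $F-\mu I$ is monotone and equals $\mathfrak F$ on $[-1,1]^n$. Hence the zero $x_\mu$ of $F+\mu I$ satisfies $\langle x_\mu,x_\mu-u^*\rangle\le0$. It follows that $\|x_\mu\|\le1$ and $\|\mathfrak F(x_\mu)\|\le2\mu$. It therefore suffices to locate $x_\mu$ within distance $\mu$.

**Parameters.** Let $q_0$ be a sufficiently large absolute constant, and set
$$q=q_0+\big\lceil\sqrt{\log n}+\log b\big\rceil,\qquad V=2^{q^2}\ge n,\qquad W=V^{30},\qquad A=W^{10},$$
$$\kappa_j=A^{40(3/2)^j},\qquad r_l=4q+7l,\qquad s_l=2^{q(q-l)},\qquad h_{\min}=2^{-2^{2q}} .$$
The recursion depth $l$ ranges over $0,\dots,q-1$, so $\log\kappa_{r_l}\le2^{7q}$. We can afford factors $V^{O(1)}$ in time and $2^{O(q)}$ in storage.

**Expressions and tasks.** An *expression* is a tree that defines an $n\times n$ matrix. Its inner nodes take a sum of two matrices, a product of two matrices, or an inverse. Its leaves are diagonal matrices, matrices $vv^\top$, and Jacobians $F'(y)$ or their transposes. A leaf needs one stored vector, and repeated subexpressions are stored once.

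A *task* is a mapping
$$\Phi(x)=F(x)+(N-K_0)x-z,$$
where $N\succ0$ and the skew matrix $K_0$ are given by expressions. Every task is strongly monotone and has a unique zero.

**Frames.** A *frame* $(c,h,M,K)$ consists of a center $c$, a level $h>0$, a matrix $M\succ0$ and a skew matrix $K$. It is *$w$-fit* for $\Phi$, where $w\ge1$, if for all $x$
$$\Big(\|x-c\|_M^2+\|\Phi(x)-K(x-c)\|_{M^{-1}}^2\Big)^{1/2}\le \frac{w}{\sqrt h}\big(h+\langle\Phi(x),x-c\rangle\big). \tag{3}$$
Let $E$ be the inverse transposed Cholesky factor of $M$. The *frame coordinates* are given by
$$x=c+\sqrt h\,E\xi,\qquad \gamma(\xi)=h^{-1/2}E^\top\big(\Phi(x)-K(x-c)\big).$$
In these coordinates a matrix $P$ becomes $E^\top PE$, for which we keep the same letter. In particular, $M=I$.

For $p=(\xi,\gamma)\in\mathbb R^{2n}$, put $Q(p)=\langle\xi,\gamma\rangle$ and $[p,p']=\langle\xi,\gamma'\rangle+\langle\xi',\gamma\rangle$. Then
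$$Q(p-p')=Q(p)+Q(p')-[p,p'],\qquad |Q(p)|\le\tfrac12\|p\|^2,\qquad |[p,p']|\le\|p\|\|p'\|.$$
For points $p,p'$ on the graph of $\gamma$, monotonicity and (3) read
$$Q(p-p')\ge0,\qquad \|p\|\le w\,(1+Q(p)). \tag{4}$$

The method alternates two operations. *Refinement* improves a frame, but makes its entries more expensive to compute. A *restart* replaces $M$ by an expression that does not refer to earlier frames of the same call. A call at depth $l$ also receives a *ladder*, which is a list of expressions $N_0,\dots,N_{r_l-1}$ approximating $N$ more and more coarsely.

**ALGORITHM 1 | Solve(task, frame, ladder, $l$).**

**Step 1 (refinement).** Apply Lemma 4 fifteen times. In the resulting frame, draw a point $y_0$ uniformly from $\|\xi\|\le1/(2V^4)$, and replace $K$ by $\operatorname{skew}\Phi'(y_0)$. Call this frame $(c,h,M,K)$. If $h\le h_{\min}$, return $c$.

**Step 2 (restart).** Put $r=r_l$ and $H_r=4W^2\mu\kappa_r^{1/2}I$ in the original coordinates. For $j=r-1,\dots,0$, perform the following *round*. Initialize
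$$H=H_{j+1},\qquad t=\kappa_{j+1}^{1/4},\qquad B=t^{-2}H+AN_j,\qquad \Lambda=t^2 .$$
Repeat Steps 3–5 while $\Lambda>A^6$, and then set $H_j=\Lambda B$. After the last round, go to Step 6.

**Step 3.** Use Lemma 5 to obtain a matrix $X$ and an index set $S$ with $|S|\le s_{l+1}$. Put $U=\operatorname{span}\{Xe_i:i\in S\}$.

**Step 4.** If $S=\emptyset$, put $\Delta=0$. If $S\neq\emptyset$ and $l=q-1$, then $U$ is spanned by one vector $u$; put $\Delta=vv^\top$ with $v=Mu/(2\|u\|_M)$. Otherwise, set
$$N^+=X^{-1}\operatorname{diag}(d_i)X^{-1},\qquad d_i=A^{-5}\ \ (i\in S),\qquad d_i=A^2\ \ (i\notin S).$$
Draw $(a,\omega)$ uniformly from the ball of radius $(1-\frac1{2n})/(2W)$ in $\mathbb R^{2n}$, and define in frame coordinates
$$\Phi^+(\xi)=\gamma(\xi)-\omega+(N^+-N)(\xi-a). \tag{5}$$
Call Solve at depth $l+1$ for $\Phi^+$. Give it the frame $(c+\sqrt hEa,\,2h,\,N^+,\,0)$ and the ladder
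$$N_i^+=N^+\quad(i\le j+5),\qquad N_i^+=\kappa_k^2H_k,\ \ k=\min\{i-5,r\}\quad(i\ge j+6). \tag{6}$$
With the returned point $y$, put
$$J=F'(y)-\operatorname{skew}F'(y_0),\qquad G=J(tJ+H)^{-1}H,\qquad \Delta=t^2GH^{-1}G^\top. \tag{7}$$

**Step 5.** Replace $B$ by $B+\Delta$. If $|S|<s_{l+1}$, halve $\Lambda$.

**Step 6.** Replace $M$ by $H_0$, erase this call's earlier frames, and return to Step 1.

**Remark 1.** In the original coordinates, (5) is the task $F(x)+(N^+-\operatorname{skew}F'(y_0))x-z^+$ for one stored vector $z^+$. Neither this task nor $H_0$ refers to the refined matrix $M$.

**Remark 2.** The first call has $l=0$, $\Phi=F+\mu I$ and $N_j=N=\mu I$. Here $\|\Phi(x)-(\lambda+2\mu)x\|=O(\lambda\sqrt n)$, so $\langle\Phi(x),x\rangle\ge\lambda\|x\|^2/2-O(\lambda n)$. Thus the frame $(0,h,\lambda I,0)$ is $O(1)$-fit for a suitable $h=O(\lambda n)$, and we start from it.

**Lemma 1.** *Suppose that a frame is $w$-fit for a task with zero $x^*$ and Lipschitz constant $L_\Phi$. Then $\|x^*-c\|_M\le w\sqrt h$, graph points with $\|\xi\|\le1/(2w)$ satisfy $\|p\|\le2w$, and, in the original coordinates,*
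$$N+\mu I\preceq4w^2M,\qquad M\preceq4w^2L_\Phi I .$$

*Proof.* The first two claims follow directly from (3) and (4). The quantity $\langle\gamma(\xi)-\gamma(-\xi),2\xi\rangle$ lies between $4\|E\xi\|_{N+\mu I}^2$ and $4L_\Phi\|E\xi\|^2$. It is at most $4$ when $\|\xi\|=1/(2w)$. By (4), it is at least $4$ when $\|\xi\|=2w$. □

**Lemma 2.** *Let $\Psi$ be monotone and $C^1$ on a ball of radius $\varrho$ in $\mathbb R^k$, with $\|\Psi\|\le\sigma$. The mean of $\|\Psi'\|$ over the ball is at most $4k\sigma/\varrho$.*

*Proof.* Put $\tau=\varrho/(k\sigma)$. The mapping $I+\tau\Psi$ is injective, with image in a ball of radius $\varrho(1+1/k)$. So the mean of $\det(I+\tau\Psi')$ is at most $e$. All singular values of $I+\tau\Psi'$ are at least one, whence $\tau\|\Psi'\|\le1+\det(I+\tau\Psi')$. □

For $\zeta\in\mathbb R^n$, let $p(\zeta)=(\xi,\gamma)$ be the graph point with $\xi+\gamma=\zeta$, and put $T(\zeta)=\xi-\gamma$. Both $p$ and $T$ are $C^1$, and monotonicity makes them $1$-Lipschitz.

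**Lemma 3.** *In a $w$-fit frame, for $\|\zeta\|\le6w$ and $0<\eta\le1$, the point $p(\zeta)$ can be computed within $O(\eta)$ using $(w/\eta)^{O(1)}$ evaluations of $\gamma$ and $O(1)$ vectors.*

*Proof.* Let $\Psi(\xi)=\xi+\gamma(\xi)-\zeta$, with zero $\xi^\circ$. Then $\|\xi^\circ\|\le\|\Psi(0)\|\le7w$. Monotonicity and (4) give
$$\langle\Psi(\xi),\xi-\xi^\circ\rangle\ge\|\xi-\xi^\circ\|^2,\qquad \langle\Psi(\xi),\xi\rangle\ge\|\Psi(\xi)\|/(2w)-13w^2 .$$
Put $\theta=\eta^2/(26w^2)$ and $\alpha=\theta/(2w)$. When $\|\xi-\xi^\circ\|\ge\eta$, a convex combination of these inequalities yields
$$\langle\Psi(\xi),\xi-(1-\theta)\xi^\circ\rangle\ge\alpha\|\Psi(\xi)\|.$$
The step $\xi\leftarrow\xi-\alpha\Psi(\xi)/\|\Psi(\xi)\|$, omitted when $\Psi(\xi)=0$, then lowers the squared distance to $(1-\theta)\xi^\circ$ by at least $\alpha^2$. Starting from zero, we come within $\eta$ of $\xi^\circ$ in $O(w^2/\alpha^2)$ steps. From then on, the distance to $(1-\theta)\xi^\circ$ stays at most $2\eta$. □

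**Lemma 4 (refinement).** *Given a $w$-fit frame of level $h$, with $4\le w\le\kappa_0$, one can construct an $O(n^{3/2}\sqrt w)$-fit frame of level $3h/4$, with failure probability at most $V^{-15}$. It is specified by the old frame and $O(1)$ vectors. Its construction, and each computation of an entry, takes $V^{O(1)}$ evaluations of $\gamma$ and $O(1)$ nested matrix operations.*

*Proof.* We work in the old frame coordinates.

*Centering.* Let $\sigma=1/(4\sqrt n)$, and let $u$ be uniform on the boundary of $[-\sigma,\sigma]^n$. Write $p'=p(\zeta+u)$, $\bar p=\mathbb Ep'$ and $\bar T(\zeta)=\mathbb ET(\zeta+u)$. Then $Q(p'-\bar p)\le1/8$, and averaging (4) gives
$$\|\bar p\|\le w\big(9/8+Q(\bar p)\big). \tag{8}$$
The matrix $R=(I+K)(I-K)^{-1}$ is orthogonal. For $\eta_0=1/(400w^2)$, the mapping $\zeta\mapsto R^\top\bar T(\zeta)/(1+\eta_0)$ is therefore a contraction. At its fixed point, $4Q(\bar p)=\|\zeta\|^2-\|\bar T(\zeta)\|^2\le0$, so $\|\zeta\|\le2w$ by (8).

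Iterate this contraction from zero, using Lemma 3 and sample averages. By Chebyshev's inequality, $V^{O(1)}$ evaluations produce, except with probability $V^{-16}$, a point $\zeta$ such that
$$\|\zeta\|\le3w,\qquad \|\bar p-p^\circ\|\le\frac1{50w},\qquad\text{where }p^\circ=(\xi^\circ,-K\xi^\circ),\quad \xi^\circ=(I-K)^{-1}\zeta .$$
Here we used $\|\bar p-p^\circ\|=\|\bar T(\zeta)-R\zeta\|/\sqrt2$. Note that $Q(p^\circ)=0$, $\|\bar p\|\le4w$ and $|Q(\bar p)|\le1/8$.

The new center $c'$ has coordinates $\xi^\circ/2$. If $p$ is the graph point over $x$, then $v=p-p^\circ/2$ represents the pair $(x-c',\Phi(x)-K(x-c'))$. Put
$$\alpha_1=1+Q(p),\qquad \alpha_2=\tfrac18+Q(p-\bar p),\qquad Y=\tfrac34+Q(v).$$
Both $\alpha_1$ and $\alpha_2$ are nonnegative, the latter because $\mathbb EQ(p-p')\ge0$. Moreover,
$$2Q(v)=Q(p)+Q(p-p^\circ),\qquad Q(p-p^\circ)\ge Q(p-\bar p)-\alpha_1/50-1/10 .$$
Consequently,
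$$Y\ge(1+\alpha_1+\alpha_2)/8,\qquad \|v\|=O(wY). \tag{9}$$

*An averaged Jacobian.* Let $\bar C$ be the mean of $T'$ over the solid cube $\zeta+[-\sigma,\sigma]^n$, so $\|\bar C\|\le1$. For a matrix $C$, define $\mathcal L_C(\xi,\gamma)=\xi+\gamma-C^\top(\xi-\gamma)$.

Suppose that $\tilde p$ satisfies $Q(\tilde p-p')\ge-\tau$ for every sample $p'$. The variable $[\tilde p-\bar p,p'-\bar p]$ has mean zero and is at most $Q(\tilde p-\bar p)+\tau+1/8$. Its mean absolute value is at most twice this bound. As a function of $u$, its gradient has mean $\frac12\mathcal L_{\bar C}(\tilde p-\bar p)$ over the solid cube. The ratio of surface area to volume is $n/\sigma$, so the divergence theorem gives
$$\|\mathcal L_{\bar C}(\tilde p-\bar p)\|\le16n^{3/2}\big(Q(\tilde p-\bar p)+\tau+1/8\big).$$
Apply this with $(\tilde p,\tau)=(p,0)$ and $(0,1)$. Since $v=(p-\bar p)+\bar p/2+(\bar p-p^\circ)/2$, we obtain
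$$\|\mathcal L_{\bar C}v\|=O(n^{3/2}Y). \tag{10}$$

Column $i$ of $\bar C$ is the mean difference quotient of $T$ between the two faces normal to $e_i$. We estimate it at the points $\vartheta+k\vartheta'$, $k=1,\dots,V^{O(1)}$, where the cube is viewed as a torus and $\vartheta,\vartheta'$ are stored independent uniform vectors. These points are uniform and pairwise independent. Except with probability $V^{-16}$, this gives a recomputable matrix $\hat C$ with $\|\hat C-\bar C\|\le1/w$.

*The new matrices.* Put $C=(1-2/w)\hat C$ and $P=(I-C)(I+C)^{-1}$. Then $\|C\|\le1-1/w$ and $\|C-\bar C\|\le3/w$. Take the new matrices to be $K+\operatorname{skew}P$ and
$$M'=\operatorname{sym}P=(I+C)^{-\top}(I-C^\top C)(I+C)^{-1}.$$
For $v=(v_1,v_2)$,
$$\begin{aligned}\|v_1\|_{M'}^2+\|v_2-(\operatorname{skew}P)v_1\|_{M'^{-1}}^2&=\|v_2+P^\top v_1\|_{M'^{-1}}^2-2Q(v)\\&=\|(I-C^\top C)^{-1/2}\mathcal L_Cv\|^2-2Q(v).\end{aligned}$$
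By (9), (10) and $Q(v)\ge-3/4$, this is $O(n^3wY^2)$. That is (3) for the new frame. □

Fifteen applications of Lemma 4 turn a $\kappa_0$-fit frame into a $V^4$-fit one. By Lemmas 1 and 2, $\|\gamma'\|\le V^{25}$ at the point $y_0$, except with probability $V^{-15}$. Replacing $K$ changes $\gamma$ by the skew part of this Jacobian applied to $\xi$. Hence **the frame produced by Step 1 is $W$-fit**.

**Lemma 5 (selection).** *Suppose that $M\preceq\Lambda B$ and that the spectrum of $\Lambda B$ lies in $[2^{-2^{8q}},2^{2^{8q}}]$. Define*
$$X=\tfrac14\sum_{|i|\le2^{8q}}2^i(4^iI+\Lambda B)^{-1}.$$
*Then $\Lambda B\preceq X^{-2}\preceq100\Lambda B$. With $V^{O(1)}$ determinants one can find $S$, with $|S|\le s_{l+1}$, such that:*

i. *$X^{-2}\preceq3nA^3M$ on $U$.*

ii. *If $|S|<s_{l+1}$, then for every $x$ there is $u\in U$ with $\|x-u\|_M^2\le300nA^{-3}\Lambda\|x\|_B^2$.*

*Proof.* For an eigenvalue $\nu$ of $\Lambda B$, the sum of $\theta/(1+\theta^2)$ over $\theta=2^i/\sqrt\nu$ lies in $[2/5,4]$. This proves the first claim.

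Put $\tilde M=XMX\preceq I$. Start from $S=\emptyset$, and insert or delete an index whenever this at least doubles $A^{3|S|}\det\tilde M_{SS}$ and respects the size limit. There are at most $3n\log A$ moves.

At termination, the diagonal entries of $\tilde M_{SS}^{-1}$ are at most $2A^3$. If the size limit is not reached, the diagonal entries of the Schur complement of $\tilde M_{SS}$ are at most $2A^{-3}$. Bounding each norm by the trace proves (i) and (ii). □

## 3 | Theoretical Convergence

A call at depth $l$ with initial level $h_0$ is *admissible* if the following conditions hold.

- **(A1)** Its initial frame is $\kappa_0$-fit.
- **(A2)** $L_\Phi\le\mu\kappa_{r_l}^{1/2}$.
- **(A3)** Its ladder satisfies $N\preceq N_j\preceq\kappa_j^{3/4}N$ for every $j$.
- **(A4)** Every $W$-fit frame whose level has the form $(3/4)^kh_0>h_{\min}$, $k\ge0$, satisfies $M\preceq W^3N$ on a subspace of codimension at most $s_l$.

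The first call is admissible, with (A4) trivial because $s_0\ge n$. Initial levels at most double with each increase in depth, so (A4) involves at most $2^{3q}$ levels.

In round $j$ of an admissible call, we shall maintain
$$M\preceq H_k\preceq\kappa_kM\ \ (k>j),\qquad t^{-2}H+AN\preceq B\preceq A^3t^2M,\qquad M\preceq\Lambda B. \tag{11}$$
By Lemma 1 and (A2), Lemma 5 then applies. Since $A^6<\Lambda\le t^2$ in Step 4, it gives
$$B\preceq N^+,\qquad A^{-5}M\preceq N^+\preceq\kappa_{j+1}^2M,\qquad N^+\preceq M/(4A)\ \text{ on }U. \tag{12}$$

**Lemma 6 (auxiliary task).** *Suppose that the current frame is $W$-fit and (11) holds. Except with probability $V^{-15}$, the recursive call in Step 4 is admissible and has the following property. If $J$ is formed at the exact zero of $\Phi^+$ and $D=(J+N^+)^{-1}$, then in frame coordinates*
$$\max\big\{\|D\|,\ \|N^+D\|,\ \|DN^+\|,\ \|N^+-N^+DN^+\|\big\}\le W^8. \tag{13}$$

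*Proof.* Put $Z=N^+-N\succeq0$. Lemma 1 gives $\|N\|\le4W^2$.

*The Jacobian bound.* For $\|(a,\omega)\|\le1/(2W)$, every graph point satisfies
$$Q\big(p-(a,\omega)\big)\ge\|p\|/(2W)-9/8 \tag{14}$$
by (4). At the zero of (5), the left side equals $-\|\xi-a\|_Z^2$, so $\|p\|\le3W$.

Using this zero, define $\Psi(a,\omega)=(\gamma-\omega,\xi)=(Z(a-\xi),\xi)$. This mapping is $C^1$ and bounded by $4W$. It is monotone: if dots denote differences between two parameter values, then
$$\langle\dot\gamma-\dot\omega,\dot a\rangle+\langle\dot\xi,\dot\omega\rangle=\|\dot a-\dot\xi\|_Z^2+\langle\dot\gamma,\dot\xi\rangle\ge0 .$$
The sampling ball has at least one quarter of the volume of the ball of radius $1/(2W)$. It stays inside that ball under shifts of length at most $1/(4nW)$. By Lemma 2, $\mathbb E\|\Psi'\|\le256nW^2$ after any such fixed shift.

Markov's inequality, with integration along a segment in the second case, shows that each of the bounds
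$$\|\Psi'(a,\omega)\|\le W^3,\qquad \|\dot\Psi\|\le W^3\|(\dot a,\dot\omega)\| \tag{15}$$
fails with probability at most $V^{-28}$. Here $(\dot a,\dot\omega)$ is any fixed shift of the permitted length. We shall use at most $V^2$ such events.

Since $\gamma'=J+N$, differentiation gives
$$\Psi'=\begin{pmatrix}Z-ZDZ&-ZD\\DZ&D\end{pmatrix}.$$
Substituting $N^+=Z+N$ proves (13).

*Condition (A4).* Fix one of the levels $h'\le2h$ of the new call, and put $\theta=\sqrt{h'/h}$. For $i\notin S$, the vectors $v_i=E^{-1}Xe_i/A$ are $N^+$-orthonormal and satisfy $\|v_i\|\le1/A$.

Use (15) with $\dot a=\pm\theta v_i$ and $\dot\omega=N\dot a$. The shifted zeros $\xi_i^\pm$ satisfy
$$\Phi^+(\xi_i^\pm)=\pm\theta N^+v_i .$$
Both $\|\dot\xi\|$ and $\|Z(\dot a-\dot\xi)\|$ are at most $5W^5\|\dot a\|$. Therefore
$$\|\dot a-\dot\xi\|_{N^+}^2\le W^{13}\|\dot a\|^2\le\theta^2/(4n).$$
Thus $\tilde v_i=(\xi_i^+-\xi_i^-)/(2\theta)$ is within $1/(2\sqrt n)$ of $v_i$ in the $N^+$-norm.

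Take any $W$-fit frame for $\Phi^+$ of level $h'$, with matrix $M'$, and add (3) at $\xi_i^+$ and $\xi_i^-$. Its center cancels from the two inner products, whose sum in the present coordinates is
$$2\theta^2\langle N^+v_i,\tilde v_i\rangle\le3\theta^2 .$$
Hence $\|\tilde v_i\|_{M'}\le5W/2$. For $x=\sum\alpha_i\tilde v_i$, it follows that
$$\|x\|_{N^+}\ge\|\alpha\|/2,\qquad \|x\|_{M'}\le\tfrac52W\sqrt n\,\|\alpha\| .$$
So $M'\preceq W^3N^+$ on a subspace of codimension $|S|\le s_{l+1}$.

*Conditions (A1)–(A3).* By (14), for every $\xi$,
$$Y:=2+\langle\Phi^+(\xi),\xi-a\rangle\ge7/8+\|p\|/(2W)+\|\xi-a\|_Z^2 .$$
Hence $\|\xi-a\|_{N^+}=O(W^2Y)$. By (12), also $\|\Phi^+(\xi)\|_{(N^+)^{-1}}=O(A^{5/2}WY)$. This proves (A1).

Lemma 1 and (12) give $L_{\Phi^+}\le\mu\kappa_r^3\le\mu\kappa_{r+7}^{1/2}$, which is (A2). Finally, the nontrivial entries of (6) have $k\ge j+1$ and satisfy
$$N^+\preceq\kappa_k^2H_k\preceq\kappa_k^4N^+\preceq\kappa_i^{3/4}N^+ .$$
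This proves (A3). □

The recursive call returns only an approximate zero. Suppose that its error is at most
$$e_0=2W^2\sqrt{h_{\min}/\mu}.$$
By Lemma 1 and the Lipschitz continuity of $F'$, the matrix $J$ then changes by less than $A^{-3}$ in frame coordinates. The resolvent identity shows that (13) remains valid with $A$ in place of $W^8$.

**Lemma 7 (new term).** *Suppose that (11) holds and, when a recursive call is made, that (13) holds with bound $A$. Then $\Delta\preceq16A^2t^2M$. Moreover, there is $\Delta_0\succeq0$, of rank at most $|S|$, such that*
$$\Delta_0\preceq\Delta,\qquad \Delta_0\preceq M,\qquad \Delta_0\succeq M/(36A^2)\ \text{ on }U. \tag{16}$$

*Proof.* In the first two cases of Step 4, take $\Delta_0=\Delta$. Otherwise, use frame coordinates, in which $I\preceq H\preceq t^2N^+$. Since $J$ is monotone,
$$\|H^{-1/2}GH^{-1/2}\|\le1/t,\qquad G(x+tH^{-1}Jx)=Jx. \tag{17}$$
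The same relations hold for $G^\top$ and $J^\top$.

For a unit vector $e$, put $x=D^\top N^+e$ and $g=J^\top x=N^+(e-x)$. By (13), $\|g\|\le A$ and $\|e-x\|\le2A$. Hence $\|e-x\|_H^2\le t^2\langle g,e-x\rangle\le2t^2A^2$. By (17),
$$G^\top e=g+G^\top(e-x)-tG^\top H^{-1}g,\qquad\text{so}\qquad \|G^\top e\|_{H^{-1}}\le4A .$$
This proves the upper bound on $\Delta$.

Next put $\Gamma=JD=I-N^+D$, so $\|\Gamma\|\le2A$. For every $v$, we have $\|Dv\|_{N^+}^2\le\langle v,Dv\rangle\le A\|v\|^2$. Thus
$$\Gamma=G(D+tH^{-1}\Gamma),\qquad \|H^{1/2}(D+tH^{-1}\Gamma)\|\le3tA,$$
and so $\Gamma\Gamma^\top\preceq9A^2\Delta$. For $u\in U$, (12) gives
$$\langle\Gamma u,u\rangle\ge\|u\|^2-\|Du\|_{N^+}\|u\|_{N^+}\ge\|u\|^2/2 .$$
If $\Pi$ is the orthogonal projector onto $U$, then $\Delta_0=\Gamma\Pi\Gamma^\top/(9A^2)$ satisfies (16). □

**Lemma 8 (one round).** *Consider an admissible call with a $W$-fit current frame and $M\preceq H_k\preceq\kappa_kM$ for $k>j$. As long as the conclusions of Lemma 7 hold, round $j$ maintains (11). It ends after at most $2^{9q}$ passes, with $M\preceq H_j\preceq\kappa_jM$.*

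*Proof.* Initially $M\preceq H\preceq\Lambda B$. Also $B\preceq(1+4AW^2)t^2M$, by (A3), Lemma 1 and $t^2=\kappa_j^{3/4}$.

Consider a pass with $|S|<s_{l+1}$. For any $x$, choose $u$ as in Lemma 5(ii). By (16),
$$\|x\|_M\le6A\|x\|_\Delta+7A\|x-u\|_M .$$
Squaring gives
$$\|x\|_M^2\le72A^2\|x\|_\Delta^2+29400\,nA^{-1}\Lambda\|x\|_B^2\le\tfrac\Lambda2\|x\|_{B+\Delta}^2 .$$
So halving $\Lambda$ preserves $M\preceq\Lambda B$. There are at most $\log t^2$ such passes.

For the other passes, use the potential $\log\big(\det(B+M)/\det B\big)$. It is nonnegative and does not increase when $B$ increases. By (A4), all but $s_l$ eigenvalues of $B^{-1}M$ are initially at most $1/n$, and all are at most $t^2$. So the initial potential is at most $s_l\log(1+t^2)+2$.

When $|S|=s_{l+1}$, Lemma 5(i) and (16) give $\Delta_0\succeq3B$ on $U$. By the minimax principle and the rank bound,
$$\det(B+\Delta_0)\ge4^{|S|}\det B,\qquad \det(B+M+\Delta_0)\le2^{|S|}\det(B+M).$$
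The potential therefore falls by at least $s_{l+1}$. Since $s_l/s_{l+1}=2^q$, the total number of passes is at most $2^{9q}$.

Each pass adds at most $16A^2t^2M$, so $B\preceq A^3t^2M$ throughout. At termination,
$$M\preceq H_j\preceq A^9\kappa_j^{3/4}M\preceq\kappa_jM .\qquad\square$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-1/V$, Algorithm 1 makes $V^{O(1)}$ calls and returns $u$ with $\|\mathfrak F(u)\|\le\varepsilon$ and $\|u-u_0\|\le2\rho$.*

*Proof.* Suppose first that no random choice fails. We show, by induction on decreasing depth, that every admissible call returns a point within $e_0$ of its zero.

Step 1 produces a $W$-fit frame. Lemma 1 and (A2) give $M\preceq H_r\preceq\kappa_rM$. By Lemma 6 and the induction hypothesis, each recursive call supplies the hypotheses of Lemma 7. At depth $q-1$ there are no recursive calls.

Lemma 8 now gives $M\preceq H_0\preceq\kappa_0M$. So Step 6 produces a $W\sqrt{\kappa_0}$-fit frame, which is $\kappa_0$-fit, and the argument repeats. After at most $2^{3q}$ restarts, $h\le h_{\min}$, and Lemma 1 bounds the error by $e_0$. Since $e_0\le\mu$, the first call returns the required point.

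Each call makes at most $2^{3q}\cdot11q\cdot2^{9q}\le2^{13q}$ recursive calls, and the depth is less than $q$. Hence at most $V^{14}$ refinements and draws occur up to the first failure. Each fails with conditional probability at most $V^{-15}$. □

## 4 | Storage and Cost Analysis

The next lemma is the reason for passing a ladder to each recursive call.

**Lemma 9.** *All expressions used by Algorithm 1 have height $O(q^2)$. At any time, they have $2^{O(q)}$ distinct nodes.*

*Proof.* Arrange sums as balanced trees. Say that an expression has *order* $k$ if its height is at most $C_1qk$, for a large absolute constant $C_1$. Forming $\Lambda B$ from $H_{j+1}$ and $N_j$ raises the order by at most one. So does forming $X$ and $N^+$ from $\Lambda B$.

We claim that $N_j$ has order $r_l-j$ in every call at depth $l$. This holds in the first call. If it holds in a given call, downward induction on $j$ shows that $H_j$ has order $r_l-j+1$ and that $N^+$, in round $j$, has order $r_l-j+2$.

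For $i\le j+5$, the latter is at most $r_l+7-i$. For $i\ge j+6$, the expression $\kappa_k^2H_k$ in (6) has order $r_l+7-i$ when $k=i-5$, and is a scalar matrix otherwise. Since $r_{l+1}=r_l+7$, the claim follows. All orders are therefore $O(q)$.

Each active call retains the data of at most two restarts, each with $2^{O(q)}$ nodes. At most $q$ calls are active. □

**Lemma 10.** *Consider an expression of height $d$ with $\ell$-bit dyadic leaves, in which every subexpression has norm at most $2^\beta$, $\beta\ge1$. Let $m\ge1$ and $\ell'=\ell+d\beta+m+\log n$. An entry can be computed within $2^{-\ell}$ using*
$$n2^m(\ell')^{O(1)}\ \text{bits}\qquad\text{and}\qquad (n2^m\ell')^{O(1+d/m)}\ \text{operations and leaf accesses}.$$

*Proof.* First, the determinant of a $k\times k$ integer matrix with recomputable $\ell'$-bit entries can be found in polynomial time and $O(k(\ell'+\log k))$ bits; compare [14]. Modulo a prime larger than $k$, compute the traces of its first $k$ powers by repeated matrix–vector products, and apply Newton's identities. Combine successive primes by the Chinese remainder theorem. The determinant itself has only $O(k(\ell'+\log k))$ bits.

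Now treat the nodes at distance $m$ from the root as leaves. Attach an input vector $x$ and an output vector $y$ to every remaining node, and impose the following equations, where subscripts refer to children.

- At a leaf with matrix $P$: $y=Px$.
- At a sum: $x_1=x_2=x$ and $y=y_1+y_2$.
- At a product: $x_2=x$, $x_1=y_2$ and $y=y_1$.
- At an inverse: $y_1=x$ and $y=x_1$.

Prescribe the input of the root. The result is a square system of order $O(n2^m)$. By induction, each output equals the node's matrix times its input, and the root input determines all the vectors. So the system is nonsingular, and Cramer's rule gives the desired entry.

Compute the entries of the new leaves recursively, rounding to $O(\ell')$ bits. The recursion has depth $\lceil d/m\rceil$. Each operation amplifies sufficiently small errors by at most $2^{O(\beta)}$, so this precision suffices and preserves invertibility. □

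**Theorem 2.** *There is an absolute constant $C$ with the following property. Under Assumption 1, for every $\delta\in(0,1]$, a finite-precision implementation of Algorithm 1 returns, with probability at least $9/10$, a point $u$ with $\|\mathfrak F(u)\|\le\varepsilon$ and $\|u-u_0\|\le2\rho$. It uses*
$$O_\delta\big(n^{1+\delta}b^C\big)\ \text{bits of storage}\qquad\text{and}\qquad \big(n\,b^{\log b}\big)^{C/\delta}\ \text{evaluations and bit operations}.$$
*It evaluates $\mathfrak F$ only in $\Omega$, to $(b\,2^{\sqrt{\log n}})^{C}$ bits, and evaluates no derivatives.*

*Proof.* *Precision.* By Lemma 1, (A2), (11) and (12), all stored vectors, frame matrices, subexpressions and inverses have norm at most $2^\beta$, where $\beta=2^{O(q)}$. For $K$, this follows from the bound on $\gamma$ in Lemma 1. Take $\beta\ge2^{9q}$ and $\ell=\beta^2$.

Round stored data to $\ell$ fractional bits. Replace each $F'(y)$ by a difference quotient with step $2^{-\ell}$, using oracle precision $3\ell$. These approximations still have positive definite symmetric part. Expressions now denote the exact matrices defined by their rounded leaves.

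We regard the rounded output of each step as the data of the next one. Each step is then perturbed by at most $2^{-\ell+O(q^2\beta)}\le2^{-\ell/2}$. Its conclusion survives for the following reasons.

- In a $w$-fit frame, $1+Q(p)\ge\max\{\|p\|/w,\,1-\|p\|^2/2\}\ge1/(2w)$. Perturbing the frame or $z$ changes $p$ and $Q(p)$ by at most $2^{-\ell/3}(1+\|p\|)$. So $w$ at most doubles, which the exponents above allow.
- The descent in Lemma 3 and the contraction in Lemma 4 have margins $V^{-O(1)}$.
- Couple each random vector with its finite approximation. The estimates in Lemma 6 have slack, and concern zeros of $\mu$-strongly monotone mappings at levels above $h_{\min}$. They therefore persist. The probability that rounding changes a reduction modulo the torus in Lemma 4 is negligible.
- The search in Lemma 5 is performed exactly on a symmetric rounded copy of $XMX$. Its stated bounds allow this error. Lemma 7 applies directly to the rounded $J$, and the rank-one case has slack. Thus Lemma 8 applies as well.

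Runs that exceed the stated resources are aborted. This happens only after a failure.

*Resources.* Apply Lemma 10 with $d=O(q^2)$ and $m=q+\lceil\frac\delta2\log n\rceil$. Since $n2^m\ell'=2^{O(m/\delta)}$, an entry of any expression costs $V^{O(1/\delta)}$ operations and $n^{1+\delta/2}2^{O(q)}$ bits.

The refinements add only fifteen layers above these expressions. By Remark 1, these layers are not nested across calls or restarts. Their inverses and Cholesky factors are obtained from minors and scalar square roots, using the determinant routine of Lemma 10. They multiply the cost by $V^{O(1)}$ and use $n2^{O(q)}$ further bits.

By Theorem 1 and Lemma 9, the total cost is $V^{O(1/\delta)}$ and the storage is $n^{1+\delta/2}2^{O(q)}$. Finally,
$$V\le(n\,b^{\log b})^{O(1)},\qquad 2^{O(q)}=(b\,2^{\sqrt{\log n}})^{O(1)}=O_\delta\big(n^{\delta/2}b^{O(1)}\big).\qquad\square$$

## 5 | Applications

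**Corollary 1.** *Fix $\delta\in(0,1]$ and $\alpha>0$. Under Assumption 1, if $\log b\le\alpha\sqrt{\log n}$, then a residual of at most $\varepsilon$ is reached, with probability at least $9/10$, using $O_{\delta,\alpha}(n^{1+\delta})$ bits and $n^{O_{\delta,\alpha}(1)}$ operations. If $\mathfrak F=\nabla f$ for a convex function $f$, the output also satisfies $f(u)-f(u^*)\le3\rho\varepsilon$.*

*Proof.* Apply Theorem 2 with $\delta/2$, noting that $b=n^{o(1)}$ and $b^{\log b}\le n^{\alpha^2}$. The last claim follows from $f(u)-f(u^*)\le\langle\nabla f(u),u-u^*\rangle$. □

The storage exponent cannot be lowered below one. Already for $\mathfrak F(u)=L(u-u^*)$, a volume comparison shows that the answer needs $\Omega(n\log(L\rho/\varepsilon))$ bits when $\varepsilon\le L\rho/2$; compare [7].

Because $L$ and $L_1$ enter only through $b$, explicit nonsmooth terms can be smoothed at little cost. In sparse recovery, one minimizes $f(x)+\tau\|x\|_1$ with $\tau>0$. Suppose that $f\ge0$ is convex, has a Lipschitz gradient and Hessian, and is given by a gradient oracle. Replace $|x_i|$ by $(x_i^2+\sigma^2)^{1/2}$, where $\sigma=\varepsilon/(n\tau)$. This changes the objective by at most $\varepsilon$, and the new minimizer has norm at most $(f(0)+\varepsilon)/\tau$. Theorem 2 then applies with $b$ logarithmic in the data and in $1/\varepsilon$.

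## 6 | Conclusions

Under Assumption 1, monotone equations can be solved by a randomized derivative-free method whose storage is almost linear in $n$ and polynomial in $b$. Its cost is polynomial in $n$ and quasi-polynomial in $b$. The method needs no error bound, because it reconstructs a dense preconditioner from Jacobians at a small number of stored points.

We have not obtained a linear convergence rate, nor polynomial cost for all $b$. The present argument also leaves open whether the storage factor $n^\delta$ can be made polylogarithmic at polynomial cost, and whether the construction can be turned into a practical solver.
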